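# Why the Local Frame Spins: A Small-Noise Law for Map-Based Localization with Standard and Schmidt EKFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Map-based localization filters estimate a robot's state in a local frame together with the transformation between that frame and a map. The standard extended Kalman filter (EKF) is known to gain spurious information about the yaw of this transformation. We determine what this does to the estimates when the map is imperfect. We assume a gravity-aligned map, small noise, a small uncorrelated initial yaw variance $s$, and an exponentially stable ideal filter.

For any fixed number of robots, the map-frame estimates remain ideal to first order over superpolynomially long times, while the yaw estimates follow a deterministic differential equation. On a repeated route, a robot's local frame turns by $(\beta/\mathcal I)\log(1+s\mathcal It)$, with explicit constants that do not depend on the noise amplitude.

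For planar and inertial robots that match poses to an anchored keyframe map, $\beta\neq0$ generically. This holds both when map uncertainty is ignored and when a small map covariance is handled by a Schmidt update. The Schmidt filter spins even if the map happens to be exact. Finally, for one robot on a repeated route, any first-order spurious yaw information lets an arbitrarily small periodic measurement bias spin the frame.

## I. Introduction

A map-based localization system has two outputs. The pose in the map frame serves global planning, and the pose in a local odometry frame serves control. Zhang, Song, Huang, Xiong and Wang [1] study filters that obtain both by estimating the local state together with the transformation between the frames, which they call the *augmented variable*. They show that the standard EKF loses unobservable directions, and they design a filter that keeps them.

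Their experiments leave a question open. The standard EKF with a Schmidt update is often accurate in the map frame and poor in the local frame. On their sequence YQ2, its map-frame error is 1.75 m, against 1.50 m for the repaired filter. Its local error is 5.29 m, against 1.64 m, and is worse than using no map. They suggest that the map frame escapes because there is only one augmented variable, and that several maps or robots might change this. The rank of an observability matrix cannot settle the matter, since it does not say which estimates are harmed or by how much.

We compute the harm for gravity-aligned maps, where the augmented variable is a yaw and a translation. Sensor noise and map error are both of order $\sigma\to0$, and the initial yaw variance is at most $\sigma^{1+\eta}$ for some $\eta>0$. Under the stability and excitation assumptions of Definition 3, we reach three conclusions. **a)** Map-frame estimates are unharmed to first order, for any fixed number of robots. **b)** The local frame can undergo a systematic rotation whose size does not shrink with $\sigma$. **c)** Accounting for map uncertainty by a Schmidt update does not prevent the rotation, and can cause it.

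The contributions are as follows.

- We derive the differential equation that governs the yaw estimates (Theorem 5). On a repeated route, the rotation is logarithmic in time. It becomes linear if the filter adds a small process noise to the yaw (Theorem 6).
- We give formulas for the rotation coefficient (Theorem 7). We prove that it is generically nonzero in planar and inertial pose-matching models with an anchored map, for small map covariance in the Schmidt case (Theorem 8).
- For one robot on a repeated route, we show that removing first-order spurious information is necessary for a small yaw error under arbitrarily small periodic biases (Theorem 9). Observability-based design is therefore needed for accuracy as well as for a correct covariance.

The six-degree-of-freedom augmented variable and unanchored map used in [1] lie outside our assumptions; see Sec. VI.

## II. Related works

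### A. Map-based localization

The Schmidt update [2] keeps uncertain parameters in the covariance without correcting them. It has been applied to prior maps by DuToit et al. [3], to visual-inertial SLAM by Geneva et al. [4], and to the augmented system in [1]. Lee et al. [5] showed that estimating a frame transformation leaves four unobservable directions even when global measurements are available.

### B. Observability analysis and consistency

Julier and Uhlmann [6] found spurious heading corrections in EKF-SLAM, and Huang and Dissanayake [7] analyzed them in basic scenarios. Huang, Mourikis and Roumeliotis [8] traced them to a loss of unobservable directions. Invariant errors [9] preserve those directions, and Song et al. [10] give necessary and sufficient conditions for preserving them. The role of the correction step is explained in [9] and by Tian, He and Hao [11]. Our Lemma 2 expresses that known mechanism in convenient coordinates. To our knowledge, none of these works determines the long-run yaw error under an imperfect map.

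### C. Asymptotics of the EKF

Small-noise efficiency and stability of the EKF are classical for observable systems [12], [13]. Our proof also uses Friedland's regression of the state on a constant parameter [14] and Ljung's averaging of EKF parameter updates [15]. Parameter drift in adaptive filters [16] is a related phenomenon. Here the drifting parameter has no effect on the data, and its regressor is created entirely by the filter's own corrections.

## III. Preliminary and problem statement

### A. Theoretical background

We write $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $D_{t,u}=D_{t-1}\cdots D_u$ for products. The matrix $\Omega$ generates rotations about the vertical. We use two published results.

**Periodic Riccati equation [17].** Consider a stabilizable and detectable periodic system with positive definite measurement covariance. Its Kalman covariance recursion has a unique positive semidefinite periodic solution. This solution has a stable closed loop and attracts every positive semidefinite initial value.

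**Hanson–Wright inequality [18].** If $\xi$ has independent, centered, uniformly sub-Gaussian entries, then

$$\Pr\big(|\xi^\top W\xi-\mathbb E\,\xi^\top W\xi|>u\big)\le 2\exp\big(-c\min\{u^2/\|W\|_F^2,\ u/\|W\|\}\big).$$

### B. The augmented system

There are $k$ robots. Each has an attitude $\mathsf R$, a velocity $\mathsf v$ and a position $\mathsf p$ in its own local frame. A planar robot has only a heading and a position. Each robot also has a constant augmented variable $(\varphi,\mathsf c)$, and its map-frame state is

$$z=\big(e^{-\varphi\Omega}\mathsf R,\ \ e^{-\varphi\Omega}\mathsf v,\ \ e^{-\varphi\Omega}(\mathsf p-\mathsf c)\big).$$

The true route is fixed and bounded. The filter propagates with noisy body-frame increments from odometry or an IMU. Measurements, including those between robots, depend only on the map-frame states and the map. All model functions have uniformly bounded derivatives up to third order near the route.

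The *standard error* is $\mathsf R=\mathrm{Exp}(\xi_\theta)\hat{\mathsf R}$ for attitudes and additive for everything else. Jacobians are evaluated at the current estimate. We consider two filters.

- The **perfect-map EKF** leaves the map out of the state.
- The **Schmidt EKF** includes the map with covariance $\sigma^2M\succ0$ and never corrects it.

Either filter may add a variance $q\ge0$ to each yaw at every step.

The map error is a fixed vector $\sigma\mu$. The disturbance at step $t$ is $\omega_t=\sigma n_t$. The entries of all the $n_t$ are independent and uniformly sub-Gaussian, with bounded means. Constant entries are allowed, and for the perfect-map EKF they hold $\mu$.

### C. The filter in map-frame coordinates

Let $x$ stack the errors of the map-frame states (estimate minus truth, in exponential coordinates for attitudes). If the map is in the state, $x$ also contains its error. Superscripts $z$ and $m$ denote these two parts. From now on, $\varphi\in\mathbb R^k$ stacks the yaws and $P$ is the reported covariance of $(x,\varphi)$.

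**Definition 1.** (Normal form) A filter is in *normal form* if each step is as follows. From a residual $\mathbf r$ and a Jacobian $\mathbf H$, both functions of $(t,x,\omega)$, it forms

$$\mathbf S=\mathbf HP_{xx}\mathbf H^\top+\sigma^2R_t,\qquad \mathbf K=P\,[\mathbf H\ \ 0]^\top\mathbf S^{-1}.$$

The correction $\delta=(\delta_x,\delta_\varphi)$ is $\mathbf K\mathbf r$ with its map entries set to zero. The updated covariance $P'$ is $P-\mathbf K\mathbf S\mathbf K^\top$ with its map block restored to $\sigma^2M$. Then $x^+=\mathbf f$, $\hat\varphi^+=\hat\varphi+\delta_\varphi$, and

$$P^+=\begin{bmatrix}\mathbf A&\mathbf B\\0&I\end{bmatrix}P'\begin{bmatrix}\mathbf A&\mathbf B\\0&I\end{bmatrix}^\top+\begin{bmatrix}\sigma^2\mathbf Q&0\\0&0\end{bmatrix}+q\begin{bmatrix}\mathbf W\\I\end{bmatrix}\begin{bmatrix}\mathbf W\\I\end{bmatrix}^\top. \tag{1}$$

Here $\mathbf f,\mathbf A,\mathbf B,\mathbf Q,\mathbf W$ are functions of $(t,x,\delta,\omega)$. With $\varrho$ the norm of the arguments other than $t$, uniformly in $t$,

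$$\begin{aligned}
\mathbf r&=V_t\omega-H_tx+O(\varrho^2),& \mathbf f&=A_t(x+\delta_x)+G_t\omega+O(\varrho^2),\\
\mathbf B&=B_t(\delta_x,\delta_\varphi)+O(\varrho^2),& (\mathbf H,\mathbf A,\mathbf Q)&=(H_t,A_t,Q_t)+O(\varrho).
\end{aligned}\tag{2}$$

The map $B_t$ is linear. All coefficients, $R_t^{-1}$ and $\mathbf W$ are bounded. Finally, $\mathbf f$ leaves the map error unchanged, $\mathbf A=\mathrm{diag}(\mathbf A^z,I)$, and the map rows of $\mathbf B,\mathbf Q,\mathbf W$ vanish.

**Lemma 2.** (Normal form of the standard filters) *Both filters of Sec. III-B are in normal form. Column $i$ of $B_t(\delta_x,0)$ is $-A_t\Omega_i\delta_x$, where $\Omega_i$ applies $\Omega$ to the position and velocity of robot $i$ and annihilates all other entries.*

*Proof.* See Appendix A.

The block $\mathbf B$ has no physical counterpart. It makes the filter believe that the map-frame state depends on the yaw, in proportion to the last correction.

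## IV. Long-run behavior of the augmented system

### A. The ideal filter

We start the filter from

$$x_0=\sigma e_0,\qquad P_0=\mathrm{diag}(\sigma^2\Pi_0,\ sI),$$

with $e_0$ and $\Pi_0\succeq0$ fixed. The ideal filter is the linear filter for $x/\sigma$ with Jacobians at the truth. Let $E$ set map entries to zero, and put $v_t=V_tn_t$ and $w_t=G_tn_t$. Starting from $\bar\Pi_0=\Pi_0$ and $\bar e_0=e_0$, define

$$\begin{aligned}
&S_t=H_t\bar\Pi_tH_t^\top+R_t,\qquad K_t=\bar\Pi_tH_t^\top S_t^{-1},\qquad F_t=A_t(I-EK_tH_t),\\
&\bar\Pi_{t+1}=\mathcal R_t(\bar\Pi_t):=F_t\bar\Pi_tF_t^\top+A_tEK_tR_tK_t^\top EA_t^\top+Q_t,\\
&\bar\nu_t=S_t^{-1/2}(v_t-H_t\bar e_t),\qquad d_t=EK_tS_t^{1/2}\bar\nu_t,\qquad \bar e_{t+1}=A_t(\bar e_t+d_t)+w_t .
\end{aligned}\tag{3}$$

Thus $\bar\nu_t$ is the normalized innovation and $d_t$ is the correction. The corrections drive one more linear recursion:

$$D_t=A_t(I-K_tH_t),\qquad \bar U_{t+1}=D_t\bar U_t+B_t(d_t,0),\quad \bar U_0=0,\qquad \bar a_t=S_t^{-1/2}H_t\bar U_t. \tag{4}$$

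The matrix $\bar a_t$ is the sensitivity of the innovation to the yaws, as the filter perceives it. Set

$$\mathcal I_t=\mathbb E[\bar a_t^\top\bar a_t],\qquad \beta_t=\mathbb E[\bar a_t^\top\bar\nu_t].$$

Neither depends on $\sigma$, $s$ or $q$.

**Definition 3.** The filter is *regular* if $\bar\Pi_t$ is bounded and each of three sequences has products bounded by $C\rho^{t-u}$ with $\rho<1$. The sequences are $F_t^{zz}$, $D_t$, and the derivative of $\mathcal R_t$ at $\bar\Pi_t$ with the map block held fixed.

It is *excited* if the sums of $\mathcal I_t$ over all windows of some fixed length are uniformly positive definite.

A *patrol* is a system whose coefficients in (2), covariances $R_t$, and first two noise moments have a period $N$, with $(A_t^z,Q_t^{zz})$ stabilizable and $(A_t,H_t)$ detectable.

When the map is in the state, detectability requires its frame to be fixed, for example by an exact anchor keyframe on the route.

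**Lemma 4.** (Regularity on a patrol) *On a patrol, a filter without the map in its state is regular. A Schmidt filter is regular whenever $\bar\Pi_t$ converges to an $N$-periodic orbit at which the derivative of the one-lap covariance map has spectral radius below one. For $\Pi_0=\mathrm{diag}(\Pi_0^{zz},M)$ this holds for all sufficiently small $M\succ0$, and the orbit extends analytically to $M=0$.*

*Proof.* See Appendix B.

In all statements about patrols below, a Schmidt filter is assumed to satisfy this convergence condition.

### B. Arbitrary routes

Put $\mathcal I(t)=\mathcal I_{\lfloor t\rfloor}$ and $\beta(t)=\beta_{\lfloor t\rfloor}$, and consider

$$\dot\Sigma^*=qI-\Sigma^*\mathcal I(t)\Sigma^*,\qquad \dot\varphi^*=\Sigma^*\beta(t),\qquad \Sigma^*(0)=sI,\quad\varphi^*(0)=0. \tag{5}$$

**Theorem 5.** (Effect of spurious information) *Let a filter in normal form be regular and excited, and fix $\eta\in(0,1]$. There is $\gamma>0$ with the following property. For all sufficiently small $\sigma$, all $0<s\le\sigma^{1+\eta}$ and all $0\le q\le s^2$, with probability at least $1-\exp(-\sigma^{-\gamma})$, the following hold for every $t\le\exp(\sigma^{-\gamma})$:*

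1. $|x_t-\sigma\bar e_t|\le\sigma^{1+\gamma}$ *and* $\|P_{xx,t}-\sigma^2\bar\Pi_t\|\le\sigma^{2+\gamma}$;
2. $(1-\sigma^\gamma)\Sigma^*(t)\preceq P_{\varphi\varphi,t}\preceq(1+\sigma^\gamma)\Sigma^*(t)$;
3. $|\hat\varphi_t-\hat\varphi_0-\varphi^*(t)|\le\sigma^\gamma\big(1+\int_0^t\|\Sigma^*\|\big)$.

*If $q=0$, part 1 does not require excitation.*

*Proof.* See Appendix C.

By part 1, the map-frame estimates are as accurate and as consistent as those of the ideal filter, to first order. Adding robots does not change this. Each local estimate is a map-frame estimate transformed by the estimated augmented variable, so it inherits the whole rotation in part 3.

### C. Repeated routes

On a patrol, $\mathcal I_t$ and $\beta_t$ converge exponentially to periodic sequences. Let $\mathcal I$ and $\beta$ be their limiting averages over a lap.

**Theorem 6.** (The rotation law) *On a patrol with $\mathcal I\succ0$, Theorem 5 holds with the constants $\mathcal I,\beta$ in (5). Explicitly,*

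$$\varphi^*(t)=\begin{cases}\mathcal I^{-1}\log(I+st\,\mathcal I)\,\beta,&q=0,\\[2pt] \mathcal I^{-1}\log\big(\cosh(t\Gamma)+s\,\mathcal I\,\Gamma^{-1}\sinh(t\Gamma)\big)\beta,&q>0,\end{cases}\tag{6}$$

*where $\Gamma=(q\mathcal I)^{1/2}$. If $q=0$ and the $n_t$ are uniformly bounded, then for each fixed small $\sigma$, part 1 holds for all $t$, and almost surely*

$$\limsup_{t\to\infty}\left|\frac{\hat\varphi_t}{\log t}-\mathcal I^{-1}\beta\right|\le C\sigma^\eta .$$

*Proof.* See Appendix C.

Consider one robot with $\beta\ne0$. For $q=0$ and small bounded noise, the estimated frame makes infinitely many full turns while its reported variance tends to zero. For $q>0$, the rate in (6) tends to the constant $\beta\sqrt{q/\mathcal I}$.

The map can also be worse than no map. If $\sigma^2\ll s\le\sigma^{1+\eta}$, the local heading has turned by a nonvanishing angle at time $1/s$. Planar dead reckoning with unbiased odometry has then drifted only $O(\sigma/\sqrt s)\to0$.

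## V. Analysis of the rotation coefficient

In this section $k=1$, the system is a patrol, and the filter is *tuned*. This means that $v_t$ and $w_t$ are uncorrelated with covariances $R_t$ and $Q_t$, and have zero mean except for an ignored map error or a stated bias in $v_t$. All matrices take their periodic steady-state values. By (4),

$$\bar a_t=\sum_{u<t}L_{t,u}\bar\nu_u,\qquad L_{t,u}\nu:=S_t^{-1/2}H_tD_{t,u+1}B_u(EK_uS_u^{1/2}\nu,0).$$

### A. The perfect-map EKF and the Schmidt EKF

Let $e_t^\circ$ and $\nu_t^\circ$ be the steady-state means of $\bar e_t^z$ and $\bar\nu_t$. Both are linear in $\mu$. Define the quadratic forms

$$\begin{aligned}
\mathcal B(\mu)&=\frac1N\sum_{u=0}^{N-1}\sum_{t>u}\nu_t^{\circ\top}L_{t,u}\nu_u^\circ,\\
\mathcal Q_M(\mu)&=\frac1N\sum_{u=0}^{N-1}\sum_{t>u}\big(S_t^{-1/2}H_t^zF^{zz}_{t,u+1}e^\circ_{u+1}\big)^\top L_{t,u}\nu_u^\circ .
\end{aligned}\tag{7}$$

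The first is evaluated for the perfect-map EKF and the second for the Schmidt EKF. The form $\mathcal Q_0$ is the second expression evaluated for the perfect-map EKF.

**Theorem 7.** (Source of the rotation)

1. *For the perfect-map EKF, $\beta=\mathcal B(\mu)$.*
2. *For the Schmidt EKF, $\beta=\mathbb E\,\mathcal Q_M(\mu')$ with $\mu'\sim\mathcal N(0,M)$, whatever the actual map error $\mu$. On the small-$M$ orbit of Lemma 4, this function of $M$ is analytic near $0$ and equals $\mathbb E\,\mathcal Q_0(\mu')+O(\|M\|^2)$.*

*Proof.* See Appendix D.

The perfect-map EKF is driven by the error that the map has, and the Schmidt EKF by the error that it expects. On an exact map only the Schmidt EKF can have $\beta\neq0$.

### B. The rotation is generic

Fix $N\ge5$. In the *pose-matching model*, the robot repeats a sequence of $N$ states. At step $t$ it measures its pose relative to keyframe $t\bmod N$. Keyframe 0 is exact, and $\mu$ stacks the pose errors of the others.

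The planar version propagates with body-frame pose increments. The inertial version has no IMU biases and uses preintegrated increments:

$$\mathsf R^+=\mathsf R\,\Delta\mathsf R,\qquad \mathsf v^+=\mathsf v+\mathsf g+\mathsf R\,\Delta\mathsf v,\qquad \mathsf p^+=\mathsf p+\mathsf v+\mathsf g/2+\mathsf R\,\Delta\mathsf p .$$

The *parameters* are the $N$ states, the $N$ keyframe poses, and the positive definite covariances of the increment noise and the measurement noise.

**Theorem 8.** (Generic rotation) *In both versions, for almost every choice of parameters:*

1. *the perfect-map EKF has $\mathcal I>0$ and $\beta\ne0$ for almost every $\mu$;*
2. *the Schmidt EKF has $\mathcal I>0$ and $\beta\neq0$ for almost every sufficiently small $M\succ0$ and every $\mu$, including $\mu=0$.*

*Part 2 also holds within the class of $M$ that make the keyframes independent.*

*Proof.* See Appendix E.

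### C. Which error definitions are safe

The next result applies to any error definition that gives the normal form.

**Theorem 9.** (Necessity of removing spurious information) *Consider a tuned filter in normal form on a patrol, with $k=1$, $q=0$ and no map in the state. Let the measurement bias $\mathbb Ev_t$ be periodic. Exactly one of the following holds.*

1. *All $L_{t,u}$ vanish. Then $\mathcal I=\beta=0$ for every bias, and $|\hat\varphi_t-\hat\varphi_0|\le\sigma^\gamma(1+st)$ with the probability and horizon of Theorem 5.*
2. *Some $L_{t,u}$ is nonzero. Then $\mathcal I>0$ for every bias. For every sufficiently large multiple $N'$ of $N$, almost every bias of period $N'$ gives $\beta\ne0$. In particular, arbitrarily small biases do.*

*Proof.* See Appendix F.

Suppose the unobservable directions of the local frame are constant in the filter's error coordinates, as for the invariant error of [1, Sec. VI-B]. Then $\mathbf B\equiv0$. With $q=0$, equation (1) keeps $P_{x\varphi}=0$, and the yaw estimate never moves.

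### D. Intuitive explanation

Take a planar robot at rest whose position gain is the identity, with innovation covariance $SI$. Then $\bar U_t=-\Omega d_{t-1}$, and to leading order

$$\delta_\varphi=-\frac{P_{\varphi\varphi}}{S}\ d_{t-1}\times d_t .$$

The filter thus reads a turn between two successive corrections as evidence about yaw. The ratio is dimensionless, which is why the noise amplitude cancels.

With white innovations the turns average to zero. A map error repeats the same mean corrections on every lap, and their turns add up to twice the signed area of the polygon with those vertices. A Schmidt update cancels this mean contribution. However, its gain differs from the Kalman gain for the sensor noise alone, so it correlates successive corrections.

In both cases spurious information makes $P_{\varphi\varphi}$ decay like $1/t$. That is too slow for the increments to be summable.

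## VI. Discussion

The theorems reproduce the pattern reported in [1]: an accurate map-frame pose alongside a local pose that is worse than odometry. We report no experiments and do not claim that this mechanism accounts for all of the error observed there. Theorem 8 also gives no lower bound on $|\beta/\mathcal I|$, which must be computed from (3) and (4) for a given system.

Regularity excludes unanchored Schmidt maps. It also excludes observable constants that the filter keeps correcting, such as the tilt of a six-degree-of-freedom augmented variable or the transformation between two maps. Within our assumptions, Theorem 5 therefore answers the multi-robot part of the question in [1]. The multi-map part remains open.

## VII. Conclusion

For small noise and a regular ideal filter, spurious yaw information leaves the map-frame estimates intact to first order and moves the local frame according to (5). On repeated routes with imperfect maps, this motion is a logarithmic or linear rotation. It is generic in the pose-matching models, and it persists under a Schmidt update with small map covariance. With no yaw process noise, an error definition that keeps the local frame's unobservable directions constant removes it.

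## Appendix A: Proof of Lemma 2

Let $\hat X$ be the filter's estimate and $\hat X\oplus\xi$ its perturbation by a standard error $\xi$. Let $T(\hat X)$ be the derivative at $\xi=0$ of the coordinates $(x,\varphi,\mathsf c)$ of $\hat X\oplus\xi$. Transform the covariance and the correction by $T$. Since $T$ does not mix map entries with the others, the Schmidt rule is unchanged.

By the chain rule, the Jacobians become those of the model written in $(x,\varphi,\mathsf c)$. In that model the measurements do not involve $(\varphi,\mathsf c)$. Neither does the motion of $z$, because the increments are in the body frame and gravity is invariant under yaw.

When the estimate moves from $\hat X$ to $\hat X'=\hat X\oplus\xi$, the filter keeps its covariance. The transformed covariance is therefore multiplied on the left by $J=T(\hat X')T(\hat X)^{-1}$ and on the right by $J^\top$.

We compute for one robot. A change of local frame acts linearly on $\xi$ and commutes with $\oplus$, so we may take $\hat\varphi=0$ and $\hat{\mathsf c}=0$. For the position,

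$$\delta_{\mathsf p}=\xi_{\mathsf p}-\xi_{\mathsf c}-\delta_\varphi\Omega\hat z_{\mathsf p},\qquad \hat z'_{\mathsf p}=e^{-\delta_\varphi\Omega}(\hat z_{\mathsf p}+\delta_{\mathsf p}+\delta_\varphi\Omega\hat z_{\mathsf p}).$$

The velocity obeys the same formulas without $\xi_{\mathsf c}$. The attitude becomes $e^{-\delta_\varphi\Omega}\mathrm{Exp}(\xi_\theta)\hat{\mathsf R}$. Hence $x'=x+\delta_x+O(|\delta|^2)$, and neither $x'$ nor the $x$ rows of $J$ involve $\delta_{\mathsf c}$.

The $\varphi$ rows of $J$ are those of the identity, because $\varphi$ is additive. So are the $\mathsf c$ columns, because shifting $\mathsf p$ and $\mathsf c$ together is the same vector at every estimate. The $(x,\varphi)$ block therefore evolves on its own.

The $\varphi$ column of $T^{-1}$ has constant attitude and yaw entries, velocity entry $\Omega\hat{\mathsf v}$, and position entry $\Omega(\hat{\mathsf p}-\hat{\mathsf c})$. Subtract its value at $\hat X'$ and apply $T(\hat X')$. This gives the position entry of $J_{x\varphi}$:

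$$-e^{-\delta_\varphi\Omega}\,\Omega(\delta_{\mathsf p}+\delta_\varphi\Omega\hat z_{\mathsf p}).$$

The velocity entry is analogous and the attitude entry is zero. Composing $J$ with the propagation Jacobian and expanding gives (1), (2) and the stated $B_t$. The matrix $\mathbf W$ is the $(x,\varphi)$ block of $T$, which is bounded along the route. ∎

## Appendix B: Proof of Lemma 4

Without a map in the state, $F_t=D_t$ and the derivative of $\mathcal R_t$ is $X\mapsto D_tXD_t^\top$. Regularity follows from [17].

For the Schmidt filter, the coefficients converge to periodic ones. It suffices to prove stability of $F^{zz}$ and $D$ on the periodic orbit.

Suppose a periodic $X_t\succeq0$ satisfies $X_{t+1}\succeq Y_tX_tY_t^\top+Z_t$ with $Z_t\succeq0$. Suppose also that $l_t=Y_t^\top l_{t+1}$ and $l_0=\lambda l_N\neq0$ with $|\lambda|\ge1$. Summing over a lap gives

$$0\ge(1-|\lambda|^2)\,l_N^*X_Nl_N\ge\sum_t l_{t+1}^*Z_tl_{t+1},$$

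so $Z_tl_{t+1}=0$ for all $t$.

*Stability of $F^{zz}$.* Take $X=\bar\Pi^{zz}-\bar\Pi^{zm}M^{-1}\bar\Pi^{mz}$, $Y=F^{zz}$ and $Z=A^zK^zR(A^zK^z)^\top+Q^{zz}$. By (3), the required inequality holds with equality. An eigenvalue of modulus at least one would give $l_t=A_t^{z\top}l_{t+1}$ and $Q_t^{zz}l_{t+1}=0$. This contradicts stabilizability.

*Stability of $D$.* The Schmidt update exceeds the Kalman update by $(I-E)KSK^\top(I-E)$. We may thus take $X=\bar\Pi$, $Y=D$ and $Z=AKR(AK)^\top+Q$. As before, stabilizability forces $l_t^z=0$. Hence $l_t=l=(0,l^m)$ is constant and $K_t^\top l=0$.

For any vector $l$ supported on the map, (3) gives

$$\bar\Pi_{t+1}l=F_t\bar\Pi_tl. \tag{8}$$

So $y_t=\bar\Pi_tl$ is periodic, with $H_ty_t=0$ and $y_{t+1}=A_ty_t$. Detectability gives $y_t=0$. Then $Ml^m=0$, a contradiction.

*Small $M$.* At $M=0$, the Kalman orbit with $\Pi^{zm}=0$ solves (3). The derivative there is block triangular, with diagonal parts $X\mapsto F^{zz}XF^{zz\top}$ and $X\mapsto F^{zz}X$. Both are stable. The implicit function theorem gives an orbit analytic in $M$, which attracts a neighborhood of fixed size. The Kalman recursion enters that neighborhood in finitely many steps. By continuity, so does the recursion for small $M$. ∎

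## Appendix C: Proofs of Theorems 5 and 6

Put $\varepsilon=\sigma^\eta$, $b=\sigma^{-\gamma}$, $\ell=\lceil1/\varepsilon\rceil$ and $\theta=\varepsilon^{1/3}$. Then $\sigma\le\varepsilon$, $s\le\sigma\varepsilon$ and $\ell s\le2\sigma$. Write $O_*(y)$ for a quantity bounded by $Cb^jy$, with $j$ an absolute constant. Choose $\gamma<\eta/3$ small enough that every $O_*(\sqrt\varepsilon)$ below is $o(\theta)$.

Divide time into blocks of length $\ell$. Let $\mathcal J$ be the integral of $\mathcal I(\cdot)$ over a block. Regularity and excitation give $c_1\ell I\preceq\mathcal J\preceq C_1\ell I$. Fix $\kappa\ge1$ with $\kappa^2\ge\max\{4/c_1,\,2C_1\}$.

**Step 1: the noise event.** By regularity, $(\bar a_t,\bar\nu_t)$ has bounded mean and depends linearly on the centered noises, with exponentially decaying weights. The linear map from these noises to the values on a block has bounded norm and rank $O(\ell)$.

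Each entry of the block sums of $\bar a^\top\bar a$ and $\bar a^\top\bar\nu$ is therefore a quadratic polynomial in the noises. Its quadratic part has norm $O(1)$ and Frobenius norm $O(\sqrt\ell)$. Its linear part has norm $O(\sqrt\ell)$. By Hanson–Wright and the sub-Gaussian tail bound, it deviates from its mean by more than $b\sqrt\ell$ with probability at most $Ce^{-cb^2}$.

A union bound shows that, with probability at least $1-e^{-b}$, no such deviation occurs and $|n_t|\le b$ on all blocks meeting $[0,e^b]$. We work on this event. On it, $\bar e_t$, $\bar\nu_t$ and $\bar U_t$ are $O(b)$.

**Step 2: the map-frame variables.** For the actual filter, define

$$e=x/\sigma,\qquad\Pi=P_{xx}/\sigma^2,\qquad\Sigma=P_{\varphi\varphi},\qquad U=\sigma^{-1}P_{x\varphi}\Sigma^{-1}.$$

We prove by induction on time that $\Sigma\succ0$ and

$$\|\Pi-\bar\Pi\|\le\sqrt\varepsilon,\qquad |e-\bar e|\le1,\qquad\|U-\bar U\|\le1,\qquad \frac{\sqrt q}{3\kappa}I\preceq\Sigma\preceq3\kappa sI. \tag{9}$$

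These hold at time 0. Assume them up to the current step. Put

$$\tilde S=\mathbf S/\sigma^2,\qquad \tilde K=\Pi\mathbf H^\top\tilde S^{-1},\qquad a=\tilde S^{-1/2}\mathbf HU,\qquad \nu=\tilde S^{-1/2}\mathbf r/\sigma .$$

All four are $O_*(1)$. Definition 1 gives the exact identities

$$\delta_\varphi=\Sigma a^\top\nu,\qquad \Sigma^+=\Sigma-\Sigma a^\top a\Sigma+qI, \tag{10}$$

$$U^+\Sigma^+=\mathbf A(I-\tilde K\mathbf H)U\Sigma+\sigma^{-1}\mathbf B(\Sigma^+-qI)+\sigma^{-1}q\mathbf W. \tag{11}$$

By (9), $q\|\Sigma^{-1}\|=O(s)$. Hence $\Sigma^+=\Sigma(I+O_*(s))$, and $\Sigma^+$ lies between $(1\pm O_*(s))\Sigma$. Also $\delta_x=O_*(\sigma)$ and $\delta_\varphi=O_*(\sigma\varepsilon)$, so $\mathbf B=O_*(\sigma)$.

In the $xx$ block of (1), the terms containing $\mathbf B$ are $O_*(\sigma^2s)$ and the term containing $q$ is $O(\sigma^2\varepsilon^2)$. Thus $\Pi^+=\mathcal R_t(\Pi)+O_*(\varepsilon)$. Linearizing $\mathcal R_t$ at $\bar\Pi_t$ leaves a remainder $O(\varepsilon)$, by (9). The map block of $\Pi-\bar\Pi$ is zero. Regularity and a geometric sum now give $\Pi-\bar\Pi=O_*(\varepsilon)$ up to and including the next step.

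It follows that $\tilde K=K_t+O_*(\varepsilon)$, and so

$$(e-\bar e)^+=F_t(e-\bar e)+O_*(\varepsilon).$$

The map part of this difference is zero, so stability of $F^{zz}$ gives $e-\bar e=O_*(\varepsilon)$. In turn, $\sigma^{-1}\mathbf B=B_t(d_t,0)+O_*(\varepsilon)$.

Multiply (11) on the right by $(\Sigma^+)^{-1}$. Since $\Sigma(\Sigma^+)^{-1}=I+O_*(s)$ and $\sigma^{-1}q\|(\Sigma^+)^{-1}\|=O(\varepsilon)$,

$$(U-\bar U)^+=D_t(U-\bar U)+O_*(\varepsilon).$$

Hence $U-\bar U=O_*(\varepsilon)$. The first three bounds of (9) persist, and

$$a^\top a=\bar a^\top\bar a+O_*(\varepsilon),\qquad a^\top\nu=\bar a^\top\bar\nu+O_*(\varepsilon). \tag{12}$$

If $q=0$, then $\Sigma$ is nonincreasing and the induction closes here. This proves part 1 without excitation.

**Step 3: the yaw covariance.** Within a block starting at $t$, we have $\Sigma_u=\Sigma_t(I+O_*(\sigma))$. Sum (10) over a completed block, using (12) and Step 1:

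$$\Sigma_{t+\ell}=\Sigma_t-\Sigma_t\big(\mathcal J+o(\theta\ell)\big)\Sigma_t+\ell qI,\qquad
\hat\varphi_{t+\ell}-\hat\varphi_t=\Sigma_t\Big(\int_t^{t+\ell}\beta+o(\theta\ell)\Big). \tag{13}$$

Define the order-preserving maps $\mathcal T_\pm(X)=(X^{-1}+(1\pm\theta)\mathcal J)^{-1}+\ell qI$. For $\|X\|=O(s)$, they equal

$$X-X\big((1\pm\theta)\mathcal J+O(\sigma\ell)\big)X+\ell qI .$$

Since $\mathcal J\succeq c_1\ell I$, equation (13) implies

$$\mathcal T_+(\Sigma_t)\preceq\Sigma_{t+\ell}\preceq\mathcal T_-(\Sigma_t). \tag{14}$$

The choice of $\kappa$ gives

$$\mathcal T_-(\kappa sI)\preceq\big(\kappa s-c_1\ell\kappa^2s^2/4+\ell q\big)I\preceq\kappa sI$$

and, for $q>0$,

$$\mathcal T_+\big(\tfrac{\sqrt q}{\kappa}I\big)\succeq\big(\tfrac{\sqrt q}{\kappa}-2C_1\ell q/\kappa^2+\ell q\big)I\succeq\tfrac{\sqrt q}{\kappa}I .$$

So $\frac{\sqrt q}{\kappa}I\preceq\Sigma\preceq\kappa sI$ at block ends. Within a block, $\Sigma$ changes by a factor $1+o(1)$. This closes the induction and proves part 1.

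**Step 4: comparison with (5).** The solution of (5) satisfies $\dot\Sigma^*=\Sigma^*(q\Sigma^{*-1}-\mathcal I(t)\Sigma^*)$. The bracket is $O(s)$ while $\Sigma^*$ obeys the last bound of (9). Step 3 therefore applies with integrals in place of sums, and $(\Sigma^*,\varphi^*)$ also satisfies (13) and (14).

Let $\lambda=(1+\theta)/(1-\theta)$. Directly from the definition, $\mathcal T_-(\lambda X)\preceq\lambda\mathcal T_+(X)$. Thus $\Sigma_t\preceq\lambda\Sigma^*(t)$ implies

$$\Sigma_{t+\ell}\preceq\mathcal T_-(\lambda\Sigma^*(t))\preceq\lambda\mathcal T_+(\Sigma^*(t))\preceq\lambda\Sigma^*(t+\ell).$$

The same holds with $\Sigma$ and $\Sigma^*$ exchanged. The relative error is therefore $O(\theta)$ at all times, which proves part 2.

By (13), the increments of $\hat\varphi$ and $\varphi^*$ over a block differ by $O(\theta\int\|\Sigma^*\|)$. An incomplete block contributes $O_*(\sigma)$. Summing proves part 3.

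**Proof of Theorem 6.** About $\mathcal I(\cdot)$ and $\beta(\cdot)$, the proof used only that they are bounded and that their block integrals match the sums of $\mathcal I_t$ and $\beta_t$ up to $O(1)$. On a patrol the constant averages have this property, and $\mathcal I\succ0$ implies excitation.

To solve (5), diagonalize $\mathcal I$. For an eigenvalue $\iota$, the function $y=\exp(\iota\int_0^t\Sigma^*)$ satisfies $\ddot y=q\iota y$, $y(0)=1$ and $\dot y(0)=s\iota$. This gives (6).

For bounded noise and $q=0$, Step 2 holds for all time with $b$ constant. By (10) and (12),

$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\bar a_t^\top\bar a_t+O(\varepsilon).$$

The tail bounds of Step 1 on $[0,t]$ and the Borel–Cantelli lemma show that the time averages of $\bar a^\top\bar a$ and $\bar a^\top\bar\nu$ converge almost surely to $\mathcal I$ and $\beta$. For large $t$ we thus have $t\Sigma_t=\mathcal I^{-1}+O(\varepsilon)$, and so

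$$\hat\varphi_{t+1}-\hat\varphi_t=t^{-1}\big(\mathcal I^{-1}\bar a_t^\top\bar\nu_t+O(\varepsilon)\big).$$

Summation by parts finishes the proof. ∎

## Appendix D: Proof of Theorem 7

In steady state, $\beta_t=\sum_{u<t}\mathbb E[\bar\nu_t^\top L_{t,u}\bar\nu_u]$. This splits into a contribution from the means and one from the covariances. The centered innovations of a tuned Kalman filter are uncorrelated, which proves part 1.

*Means in the Schmidt filter.* The map rows of (4) read $\bar U^m_{t+1}=\bar U^m_t-K_t^mH_t\bar U_t$. Since $D$ is stable, $\mathbb E\bar U_t$ is periodic in steady state. Summing over a lap gives

$$\sum_tK_t^mH_t\,\mathbb E\bar U_t=0 .$$

Put $l=(0,M^{-1}\mu)$. By (8) and stability of $F^{zz}$, the steady-state mean of $\bar e_t$ is $\bar\Pi_tl$. Therefore

$$\sum_t\nu_t^{\circ\top}\mathbb E\bar a_t=-\sum_tl^\top\bar\Pi_tH_t^\top S_t^{-1}H_t\,\mathbb E\bar U_t=-\mu^\top M^{-1}\sum_tK_t^mH_t\,\mathbb E\bar U_t=0 .$$

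*Covariances in the Schmidt filter.* These do not depend on $\mu$, so we may compute them with a random map error $\mu'\sim\mathcal N(0,M)$. The total covariance of $\bar e_u$ is then $\bar\Pi_u$. The choice of gain gives $\mathbb E[\bar e^z_{u+1}\bar\nu_u^\top]=0$. Splitting this into conditional means and conditional covariance,

$$\mathrm{Cov}(\bar e^z_{u+1},\bar\nu_u\mid\mu')=-\mathbb E\big[e^\circ_{u+1}\nu_u^{\circ\top}\big].$$

Propagating by (3), for $t>u$,

$$\mathrm{Cov}(\bar\nu_t,\bar\nu_u\mid\mu')=S_t^{-1/2}H_t^zF^{zz}_{t,u+1}\,\mathbb E\big[e^\circ_{u+1}\nu_u^{\circ\top}\big].$$

Substitution gives $\beta=\mathbb E\,\mathcal Q_M(\mu')$.

*Analyticity.* By Lemma 4, every term of (7) is analytic near $M=0$, where it reduces to the perfect-map term. For complex $M$ near 0, products of $F^{zz}$ decay at a fixed exponential rate. Products of $D$ grow at most at a rate arbitrarily close to one. The series therefore converges uniformly, and the matrix of $\mathcal Q_M$ is analytic. Taking its trace against $M$ proves the last claim. ∎

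## Appendix E: Proof of Theorem 8

*Every parameter choice is a patrol.* The process noise has full rank, which gives stabilizability. An unobservable error trajectory has zero pose error at every visit to the anchor. In the planar model this makes the state error zero. In the inertial model the attitude error then stays zero, and two visits force zero velocity error. The remaining matches then force zero map error.

The parameters form a connected analytic manifold. By [17] and the implicit function theorem, the periodic Kalman solution is analytic on it. So are $\mathcal B$, $\mathcal Q_0$ and the perfect-map matrix $L_{2,1}$.

Let $\mu_1$ displace keyframe 1 by $(1,1)$ horizontally and leave everything else unchanged. We show that $\mathcal B(\mu_1)$, $\mathcal Q_0(\mu_1)$ and $L_{2,1}$ are nonzero at one parameter choice. They are then nonzero almost everywhere.

*A limiting example.* Put the robot at rest and all keyframes at the origin, with identity attitudes and, for now, zero gravity. With diagonal noise covariances, the attitude and the translation axes decouple. Give the attitude and vertical axes any positive noise. On horizontal axis $j=1,2$, take zero measurement noise and a process noise scale $\alpha_j>0$, with $\alpha_1\ne\alpha_2$.

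- *Planar model.* Take process variance $\alpha_j$. Then $K=1$ and $D=0$.
- *Inertial model.* Take process covariance $\alpha_j\,\mathrm{diag}(0,1)$ on position and velocity. Then

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\bar\Pi=\alpha_j\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad AK=\begin{bmatrix}2\\1\end{bmatrix},\qquad D=\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\qquad D^2=0 .$$

In both models the innovation variance is $\alpha_j$. The numbers $h_i=HD^{i-1}AK$ are $(1,0,\dots)$ in the planar model and $(2,-1,0,\dots)$ in the inertial model. In particular, $L_{2,1}\neq0$.

Under $\mu_1$, the mean residuals $r_1,r_2,\dots$ in a lap are the same on both axes. Up to sign, they are $(1,-1,0,\dots)$ and $(1,-2,1,0,\dots)$ respectively. Since $N\ge5$, different laps do not interact in (7). Using $-\Omega(1,1)^\top=(1,-1)^\top$,

$$N\mathcal B(\mu_1)=(\alpha_1^{-1}-\alpha_2^{-1})\sum_{u<t}r_th_{t-u}r_u .$$

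The sum is $-1$ in the planar model and $-9$ in the inertial model.

For every pair $u<t$ that contributes to (7), no map error enters at steps $u+1,\dots,t$. Hence $\nu_t^\circ=-S_t^{-1/2}H_t^zF^{zz}_{t,u+1}e^\circ_{u+1}$, and $\mathcal Q_0(\mu_1)=-\mathcal B(\mu_1)\ne0$.

*Passing to admissible parameters.* The example has a positive definite innovation covariance and a stable closed loop. By the implicit function theorem, its Riccati solution continues to nearby models. The three quantities therefore remain nonzero when the zero variances are made slightly positive and a small gravity is added. A change of length unit restores the prescribed gravity. It only rescales the noise covariances and $\mu_1$.

*Conclusion.* Fix parameters at which the three quantities are nonzero. The noise $v_1$ enters $\bar a_2$ only through $L_{2,1}\bar\nu_1$, so $\mathcal I>0$ for every $\mu$. By continuity, the same holds for the Schmidt EKF with small $M$.

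A nonzero quadratic form vanishes only on a null set, which proves part 1. By Theorem 7, the Schmidt coefficient is analytic in $M$, with derivative $\mathcal Q_0(\mu_1)\neq0$ at $M=0$ in the direction $\mu_1\mu_1^\top$. This direction is block diagonal. The zero set is therefore null among all small $M$, and also among the block-diagonal ones. ∎

## Appendix F: Proof of Theorem 9

Suppose all $L_{t,u}$ vanish. The coefficients converge exponentially to their steady state, so $\bar a_t=O_*(\rho^t)$ for some $\rho<1$. By (10) and (12), $\delta_\varphi=O_*(s\rho^t+s\varepsilon)$. Summing gives case 1.

Now suppose $L_{t_0,u_0}\ne0$. The centered innovations are white with identity covariance, so $\mathcal I\ge\|L_{t_0,u_0}\|_F^2/N>0$.

For a bias of period $N'$, stack one period of mean innovations into $\nu^\circ$. As in Theorem 7,

$$2N'\beta=\nu^{\circ\top}W\nu^\circ,\qquad W=\tilde L+\tilde L^\top,\qquad\tilde L_{t,u}=\sum_{j\in\mathbb Z}L_{t+jN',u},$$

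where $L_{t,u}=0$ for $t\le u$ and the indices of $W$ are taken modulo $N'$.

Exponential decay bounds $\|W\|$ independently of $N'$. As $N'\to\infty$, the $N'/N$ blocks $W_{t_0+iN,\,u_0+iN}$ tend uniformly to $L_{t_0,u_0}$. Hence

$$\operatorname{rank}W\ge\|W\|_F^2/\|W\|^2\to\infty .$$

It remains to see which sequences $\nu^\circ$ arise from a bias. Given $\nu^\circ$, solve

$$e^\circ_{t+1}=A_t\big(e_t^\circ+K_tS_t^{1/2}\nu_t^\circ\big),\qquad e_0^\circ=0 .$$

The condition $e^\circ_{N'}=0$ defines a subspace of codimension at most $\dim x$. Every sequence in this subspace is produced by the periodic bias $S_t^{1/2}\nu_t^\circ+H_te_t^\circ$.

A quadratic form that vanishes on such a subspace has rank at most $2\dim x$. For large $N'$, therefore, $\beta$ is a nonzero quadratic form in the bias, and it vanishes only on a null set. ∎
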